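# HYBRID KERNEL SVGD SAMPLES A TEMPERED TARGET AND CIRCULATES FOREVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid kernel Stein variational gradient descent (h-SVGD) smooths the score with one kernel and repels particles with another. It is known to be biased but, to our knowledge, its large time behaviour has been identified only for proportional kernels. We determine this behaviour for a class of kernel pairs that includes any two RBF kernels. The results cover finitely many particles with the median heuristic, from almost every initial configuration, as well as the mean field flow. In time average and as the bandwidth shrinks, the positions sample a tempered target whose temperature is the ratio of the kernel masses. The rescaled velocities converge to an explicit field that preserves this tempered target. For two RBF kernels of different widths and a smooth strongly log-concave target in dimension at least two, the field vanishes exactly when the target is spherically symmetric. For every other such target, h-SVGD with sufficiently many particles never comes to rest, and its velocity field is not a kernelised gradient of any functional bounded below.

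## 1 INTRODUCTION

Stein variational gradient descent (SVGD) approximates a density $p$ by moving a set of particles deterministically (Liu & Wang, 2016). Each particle feels a kernel average of the score and a repulsion from the other particles. In high dimensions the repulsion is too weak, and the particles underestimate the variance (Zhuo et al., 2018; Ba et al., 2022).

The hybrid kernel variant, h-SVGD, gives the repulsion its own kernel (D'Angelo et al., 2021). The manuscript *Hybrid Kernel Stein Variational Gradient Descent*, cited here as [HK], proposes a heavier or wider repulsive kernel as a remedy for variance collapse. It leaves the hybrid Stein geometry, and the effect of the choice and scaling of the kernels, for future work.

Behind these problems is a basic question: what does h-SVGD converge to? We show that there are two answers. The distribution of the particles is governed by the masses of the kernels. The particles themselves usually do not converge, because a difference in kernel shape drives a permanent circulation.

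### 1.1 PREVIOUS WORK

Theorem 4.2 and Proposition 4.4 of [HK] assert that h-SVGD decreases the KL divergence to $p$. This cannot hold in general: with $k_2=2k_1$ the method is SVGD for $p^{1/2}$, so it leaves $p$ when started there. We use no result of [HK]. MacDonald et al. (2025) frame h-SVGD as a kernelised Wasserstein gradient flow of a different functional, and show that its mean field limit misses the target. For proportional kernels such a functional is the KL divergence to a tempered target. Theorem 4.4 below limits how far this picture extends.

For one fixed kernel, Lu et al. (2019) prove mean field convergence and Duncan et al. (2023) develop the geometry. Banerjee et al. (2025) obtain finite particle rates by differentiating the entropy of the joint law, and Z. Liu et al. (2026) sharpen this analysis. Our computation of the divergence of the particle flow comes from that method.

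Carrillo et al. (2026) prove that mean field SVGD approaches a local equation on bounded time intervals as the bandwidth shrinks. Like them, we factor the kernel and expand a commutator. We need estimates that survive infinite time, apply to atomic measures, and resolve the small discrepancy between two kernels.

Our corrector is in the spirit of perturbed test functions (Evans, 1989). Our symmetry argument is the moving plane method (Gidas et al., 1979; Li & Ni, 1993). Franz et al. (2026) observe that kernel drifts in generative modelling can have nonzero curl, and Shen et al. (2021) add non-reversible terms to SVGD by design.

### 1.2 CONTRIBUTIONS AND OUTLINE

We prove the following:

- A joint limit for the positions and velocities of h-SVGD, with no assumption on the trajectory. The method is consistent exactly when its kernels have equal mass (Theorem 4.1).
- A descent lemma, relative to a corrected target, that controls the distance to this limit (Proposition 4.2).
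- Criteria for the limiting circulation to vanish, which are complete for RBF kernels and strongly log-concave targets (Theorem 4.3).
- Non-convergence from almost every initial configuration, in continuous time and for small constant steps (Theorem 4.4).

Sections 2 and 3 give the notation and the algorithm. Section 4 states the results and Section 5 works out examples. Proofs are in the appendices.

## 2 BACKGROUND

### 2.1 Notation

The target is $p\propto e^{-V}$ on $\mathbb R^d$. We identify densities with their measures. The norm and inner product of $L^2(dx)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and a hat denotes the Fourier transform. Weak convergence is metrised by
$$d_{BL}(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu): |f|\le1,\ \mathrm{Lip}(f)\le1\Big\}.$$
The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d$, $V$ and the kernels.

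For $X=(x_1,\dots,x_N)$, let $\rho_X$ be the empirical measure and $\mathrm{med}(X)$ the median of the distances $|x_i-x_j|$, $i<j$. For a positive density $\pi$, let $\mathrm{med}(\pi)$ be the median distance between two independent draws.

### 2.2 Gaussian Scale Mixtures

Let $G_s$ be the density of $\mathcal N(0,sI)$. We use kernel profiles $K=\mathbb E\,G_s$, where $s$ is a positive random variable. A constant $s$ gives the RBF kernel. A Gamma variable of shape $\nu+d/2$ gives the Matérn kernel of smoothness $\nu$. Every profile has integral one, and we write $K^\sigma(z)=\sigma^{-d}K(z/\sigma)$.

## 3 HYBRID KERNEL SVGD

Take profiles $K_i=\mathbb E\,G_{s_i}$, masses $w_i>0$ and a length scale $\sigma>0$, and set $k_i(x,y)=w_iK_i((x-y)/\sigma)$. The h-SVGD update direction at a probability measure $\rho$ is
$$\phi_\rho(x)=\int\big[k_1(y,x)\nabla\log p(y)+\nabla_yk_2(y,x)\big]\,d\rho(y).$$
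Define the tempered density
$$\pi=e^{-U}\propto p^{\,w_1/w_2}.$$
By rescaling time we take $w_2=1$. Then
$$\phi_\rho=\sigma^dv_\rho,\qquad v_\rho=-K_1^\sigma*(\rho\nabla U)-K_2^\sigma*\nabla\rho. \tag{1}$$

Put $F(X)=(\phi_{\rho_X}(x_i))_{i\le N}$. The algorithm iterates $X\mapsto X+\gamma F(X)$, and its continuous time form is $\dot X_t=F(X_t)$, with $\rho_t=\rho_{X_t}$. The mean field flow is $\partial_t\rho_t+\operatorname{div}(\rho_t\phi_{\rho_t})=0$, solved by characteristics.

## 4 THEORETICAL PROPERTIES OF h-SVGD

### 4.1 Definitions and Assumptions

We use two conditions on the potential.

(**A1**) $V$ is smooth, each derivative of order at least two is bounded, and $x\cdot\nabla V(x)\ge c|x|^2-C$.

(**A2**) $\nabla^2V\ge cI$.

We also use two conditions on the kernels.

(**B1**) $\mathbb E\,s_i^{-1-d/2}<\infty$ and $\mathbb E\,e^{cs_i}<\infty$ for $i=1,2$.

(**B2**) Either $\hat K_1\le C\hat K_2$, or $K_1$ is an RBF kernel and (A2) holds.

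**Conditions (A1), (B1) and (B2) are assumed throughout.** Condition (B1) admits RBF kernels and Matérn kernels with $\nu>1$. The first case of (B2) allows multimodal targets, such as Gaussian mixtures with a common covariance. The second covers the wider RBF repulsion of [HK].

If $K_1\ne K_2$, some moments of $s_1$ and $s_2$ differ, by (B1). Let $n$ be the first such order, and set
$$b=\frac{\mathbb Es_2^n-\mathbb Es_1^n}{2^n\,n!},\qquad Z=b\,\nabla\Delta^n\pi .$$
If $K_1=K_2$, take $n=1$ and $b=0$.

**Definition 4.1.** Let $\mathcal G$ be the closure of $\{\pi\nabla\chi:\chi\in C_c^\infty\}$ in $L^2(dx)$. Its orthogonal complement consists of the fields $u$ with $\operatorname{div}(\pi u)=0$. The *circulation* $u$ is defined by
$$Z=Z_0-u,\qquad Z_0\in\mathcal G,\quad u\in\mathcal G^\perp. \tag{2}$$

The motivation is as follows. At $\rho=\pi$, the field $v_\rho$ equals $-\sigma^{2n}Z$ to leading order. Changing the density to $\pi(1+\sigma^{2n}\chi)$ adds $-\sigma^{2n}\pi\nabla\chi$. Such a change can cancel $Z_0$, but it leaves $u$.

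We treat three regimes, each with a reference scale $\bar\sigma\to0$.

- **(R1) Median heuristic.** Here $N\to\infty$, the scale $\sigma=\mathrm{med}(X)/\sqrt{\log N}$ is recomputed along the trajectory, and $\bar\sigma=\mathrm{med}(\pi)/\sqrt{\log N}$.
- **(R2) Prescribed bandwidth.** Here $N\to\infty$ and $\sigma=\bar\sigma=\sigma_N\to0$, with $N\sigma_N^{d+2+4n}\to\infty$.
- **(R3) Mean field.** Here $\sigma=\bar\sigma\to0$.

*Eventually* means for all large $N$ in (R1) and (R2), and for all small $\sigma$ in (R3). *Typical initial states* means Lebesgue almost every configuration in (R1) and (R2). In (R3) it means every density with finite entropy and finite moments of all orders.

Let $\Gamma_\rho$ be the law of $(x,\bar\sigma^{-d-2n}\phi_\rho(x))$ for $x\sim\rho$, and let $\Gamma_*$ be the law of $(x,u(x))$ for $x\sim\pi$. Set
$$\mathcal D(\rho)=d_{BL}(\Gamma_\rho,\Gamma_*).$$

### 4.2 Large Time Asymptotics

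**Theorem 4.1.** *Fix a regime and $\delta>0$. Eventually, from typical initial states, the flow exists for all time and*
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathcal D(\rho_t)^2\,dt\le\delta .$$

The threshold on $N$ or $\sigma$ does not depend on the initial state. Taking position marginals shows that h-SVGD is consistent for $p$, in this time-averaged sense, if and only if $w_1=w_2$.

The theorem follows from a descent lemma. Fix an even integer $q>d+4n$ and write $\bar\varepsilon=\bar\sigma^{2n}$.

**Proposition 4.2.** *There is $c_0>0$ such that each $\delta>0$ admits $\chi\in C_c^\infty$ and $\beta>0$ with the following property. Define the probability density*
$$\tilde\pi\propto\pi\exp\big(\bar\varepsilon\chi-\beta\bar\varepsilon^2|x|^q/q\big).$$
*Set $A=N^{-1}(\operatorname{div}F+F\cdot\nabla\log\tilde\pi^{\otimes N})$ in (R1) and (R2), and $A=\int(\operatorname{div}\phi_\rho+\phi_\rho\cdot\nabla\log\tilde\pi)\,d\rho$ in (R3). Eventually,*
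$$A\ge\bar\sigma^d\bar\varepsilon^2\,(c_0\mathcal D^2-\delta) \tag{3}$$
*for almost every configuration in (R1) and (R2), and for every $\rho$ with finite moments in (R3).*

In (R3), $A=-\frac d{dt}\mathrm{KL}(\rho_t\,\|\,\tilde\pi)$. This divergence therefore decreases until both positions and velocities are close to their limit.

### 4.3 When the Circulation Vanishes

**Theorem 4.3.** *Suppose $K_1\neq K_2$.*

1. *If $d=1$, or $p$ is spherically symmetric about some point, then $u=0$.*
2. *If $\nabla\pi$ and $\nabla\Delta^n\pi$ are linearly independent at some point, then $u\ne0$. This holds for every Gaussian target whose covariance is not a multiple of the identity.*
3. *If $d\ge2$, $n=1$ and (A2) holds, then $u=0$ if and only if $p$ is spherically symmetric about its mode.*

Two RBF kernels of different widths always have $n=1$.

### 4.4 Non-convergence and Gradient Flow Structure

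**Theorem 4.4.** *Suppose $u\ne0$, and let $a_*=\int\min(1,|u|)\,d\pi$. The following hold eventually.*

1. *In each regime, from typical initial states,*
$$\liminf_{T\to\infty}\frac1T\int_0^T\!\!\int|\phi_{\rho_t}|\,d\rho_t\,dt\ \ge\ \tfrac12a_*\bar\sigma^{d+2n}.$$
2. *In (R1) and (R2), $X_t$ has no limit for almost every $X_0$.*
3. *In (R1) and (R2), there is $\gamma_N>0$ such that, for all but countably many $\gamma\in(0,\gamma_N)$, the iterates of $X\mapsto X+\gamma F(X)$ have no limit from almost every initial configuration.*

**Remark 1.** Suppose $\phi_\rho$ were the negative Wasserstein gradient of a functional $L$, or its kernelised gradient for a bounded kernel. Along the flow we would have $-\frac d{dt}L\ge c(\int|\phi_\rho|\,d\rho)^2$. Part 1 and Jensen's inequality would then force $L(\rho_t)\to-\infty$. So no such functional is bounded below.

For $d\geq 2$ this gives a dichotomy within our kernel class. Either the kernels are proportional, and h-SVGD is ordinary SVGD for $\pi$, or the conclusions of Theorem 4.4 hold for every anisotropic Gaussian target.

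## 5 EXAMPLES

### 5.1 Weight and Bandwidth Scaling

The RBF pairs in [HK] have the form
$$k_1=e^{-|x-y|^2/(2h)},\qquad k_2=w\,e^{-|x-y|^2/(2\tau h)},\qquad h=\mathrm{med}(X)^2/\log N .$$
Here $w_2/w_1=w\tau^{d/2}$, $n=1$ and $b=(\tau-1)/2$. For the target $\mathcal N(0,\Sigma)$, the limiting law of the positions is $\mathcal N(0,w\tau^{d/2}\Sigma)$.

The choice $w=1$, $\tau=\sqrt d$ in [HK, Appendix D] thus multiplies the limiting covariance by $d^{d/4}$. This concerns $N\to\infty$ at fixed $d$, so it does not conflict with experiments in which $N$ is comparable to $d$. For each $\tau$, the only consistent weight is $w=\tau^{-d/2}$.

### 5.2 A Planar Gaussian

Keep these kernels, and let $\pi$ be centred Gaussian with precision $\mathrm{diag}(a_1,a_2)$. With $\nabla^\perp=(-\partial_2,\partial_1)$,
$$u=-\frac{(\tau-1)\,a_1a_2(a_1-a_2)}{4(a_1+a_2)}\;\pi^{-1}\nabla^\perp(\pi^2x_1x_2).$$
To verify this, note that $\operatorname{div}(\pi u)=0$ and
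$$\operatorname{curl}\frac{\nabla\Delta\pi}{\pi}=-2a_1a_2(a_1-a_2)x_1x_2,\qquad \operatorname{curl}\frac{\nabla^\perp(\pi^2x_1x_2)}{\pi^2}=-4(a_1+a_2)x_1x_2 .$$
Hence $(Z+u)/\pi$ is the gradient of a polynomial, and $Z+u\in\mathcal G$. The field $u$ has four vortices, centred at $(\pm(2a_1)^{-1/2},\pm(2a_2)^{-1/2})$. They reverse direction as $\tau$ crosses $1$.

## 6 CONCLUSION

The ratio of the kernel masses sets the temperature at which h-SVGD samples. The first mismatch between the kernel shapes sets a circulation that no change of density can remove. A hybrid scheme can therefore be consistent while its particles never converge.

Our results are for fixed dimension, and the convergence statement is time-averaged and has no rate. When $u=0$ we do not claim that the particles stop. Whether the mean field density converges while its characteristics circulate remains open.

## REFERENCES

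[HK] *Hybrid kernel Stein variational gradient descent.* Anonymous manuscript.

J. Ba, M. Erdogdu, M. Ghassemi, S. Sun, T. Suzuki, D. Wu, T. Zhang. Understanding the variance collapse of SVGD in high dimensions. *ICLR*, 2022.

S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.

J. A. Carrillo, J. Skrzeczkowski, J. Warnett. Stein variational gradient descent dynamics for highly concentrated kernels. arXiv:2605.03627, 2026.

F. D'Angelo, V. Fortuin, F. Wenzel. On Stein variational neural network ensembles. arXiv:2106.10760, 2021.

A. Duncan, N. Nüsken, L. Szpruch. On the geometry of Stein variational gradient descent. *JMLR*, 2023.

L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh A*, 1989.

L. Franz, S. Hoffmann, T. Weiland, B. Schölkopf, G. Martius. Drifting fields are not conservative. arXiv:2604.06333, 2026.

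B. Gidas, W.-M. Ni, L. Nirenberg. Symmetry and related properties via the maximum principle. *Comm. Math. Phys.*, 1979.

J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

Y. Li, W.-M. Ni. Radial symmetry of positive solutions of nonlinear elliptic equations in $\mathbb R^n$. *Comm. PDE*, 1993.

Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

Z. Liu, S. Ghosh, Y. Lu, T. Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400, 2026.

J. Lu, Y. Lu, J. Nolen. Scaling limit of the Stein variational gradient descent: the mean field regime. *SIAM J. Math. Anal.*, 2019.

A. MacDonald, S. Sisson, S. Pathiraja. Convergence aspects of hybrid kernel SVGD. *TMLR*, 2025.

Z. Shen, M. Heinonen, S. Kaski. De-randomizing MCMC dynamics with the diffusion Stein operator. *NeurIPS*, 2021.

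J. Zhuo, C. Liu, J. Shi, J. Zhu, N. Chen, B. Zhang. Message passing Stein variational gradient descent. *ICML*, 2018.

## A PROOFS

We first fix notation for both appendices. The lemmas of Appendix B use only this notation.

Let $\rho$ be a probability measure with finite moments, and write $v=v_\rho$ and $\varepsilon=\sigma^{2n}$. A quantity is $O(\sigma^\infty)$ if it is bounded by $C_m\sigma^m$ for every $m$, uniformly in $\rho$ and $\sigma\le1$. Define
$$Q=\int(\operatorname{div}v-v\cdot\nabla U)\,d\rho,\qquad M=-\int v\cdot|x|^{q-2}x\,d\rho .$$
Partition $\mathbb R^d$ into a grid of cubes $I$ of side $\sigma$ and centre $x_I$, and set
$$e_0=\sigma^{-d}\sum_I\rho(I)^2,\qquad e_q=\sigma^{-d}\sum_I|x_I|^q\rho(I)^2 .$$

**Factoring the kernels.** Realise $s_1,s_2$ on one probability space $\Omega$. Extend $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ to $L^2(\Omega\times\mathbb R^d)$, which contains $L^2(\mathbb R^d)$ as the deterministic functions. Put
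$$t_i=s_i\sigma^2/2,\qquad S_i\mu=G_{t_i}*\mu,\qquad S_i^*h=\mathbb E[G_{t_i}*h].$$
Then $K_i^\sigma*\mu=S_i^*S_i\mu$. Positivity of $G_t$ gives
$$\int|S_i^*h|\,d\rho\le\|h\|\,\|S_i\rho\|. \tag{4}$$
For $a>0$ and signed measures $\mu$ of uniformly bounded total variation,
$$\|t_i^aS_i\mu\|\le\sigma^a\|S_i\mu\|+O(\sigma^\infty), \tag{5}$$
and the same holds with $\nabla S_i\mu$ in place of $S_i\mu$. Indeed, on $\{t_i>\sigma\}$ the spatial norms are at most a power of $1/\sigma$, and this event contributes $O(\sigma^\infty)$ to every moment of $s_i$.

**Centring at $\pi$.** By (A1), $\pi$ is a Schwartz function. Write
$$\rho=\theta\pi+\eta,\qquad \theta=\|\pi\|^{-2}\int\pi\,d\rho .$$
Then $\int\pi\,d\eta=0$, and both $\theta$ and the total variation of $\eta$ are bounded. Define
$$f_i=S_i\eta,\qquad g=S_1(\eta\nabla U),$$
$$\mathcal N^2=\|g\|^2+\|\nabla f_2\|^2+\|\sqrt{t_1}\nabla f_1\|^2+\|f_1\|^2+\|f_2\|^2 .$$
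Since $\pi\nabla U=-\nabla\pi$, equation (1) becomes
$$v=-S_1^*g-S_2^*\nabla f_2-\theta r,\qquad r=(K_2^\sigma-K_1^\sigma)*\nabla\pi. \tag{6}$$
Taylor expansion of the heat semigroup, with (B1), shows that $r/\varepsilon\to Z$ in Schwartz space as $\sigma\to0$. Also $\int(\operatorname{div}v-v\cdot\nabla U)\,d\pi=0$. Therefore
$$Q=Q_0-\theta\int(\operatorname{div}r-r\cdot\nabla U)\,d\eta,\qquad Q_0=\|g\|^2+\|\nabla f_2\|^2+\sum_{i=1}^2\langle S_i(\eta\nabla U),\nabla f_i\rangle. \tag{7}$$

Finally, let $\mathcal Y=\{f\in H^1(\mathbb R^d):|x|f\in L^2\}$ and $Df=\nabla f+f\nabla U=\pi\nabla(f/\pi)$. As $C_c^\infty$ is dense in $\mathcal Y$, we have $D\mathcal Y\subset\mathcal G$.

*Proof of Proposition 4.2.* Let $\beta\in(0,1)$, and choose $\chi\in C_c^\infty$ with $\|\pi\nabla\chi+Z_0\|\le\beta$. Put $\lambda=\sigma/\bar\sigma$. This equals $\mathrm{med}(X)/\mathrm{med}(\pi)$ in (R1) and $1$ otherwise. By Lemma B.2, $A\ge\sigma^d\mathcal C$, where
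$$\mathcal C=Q+\bar\varepsilon\int v\cdot\nabla\chi\,d\rho+\beta\bar\varepsilon^2M-\zeta\bar\varepsilon^2\big(1+e_0^{1+2/d}+e_q\big).$$
Here $\zeta=\zeta_N\to0$ in (R1) and (R2), and $\zeta=0$ in (R3).

Consider any sequence of states along the regime with $\lambda^d\mathcal C\le C\bar\varepsilon^2$. We show that, along a subsequence,
$$\lambda^d\mathcal C/\bar\varepsilon^2\ge c_0\mathcal D^2-C_0\beta-o(1), \tag{8}$$
with $c_0,C_0$ independent of $\beta$ and of the sequence. Since $\mathcal D\le2$, any sequence of violations of (3) is of this kind. So (8) proves the proposition once $\beta<\delta/C_0$. Constants in Steps 1 and 2 may depend on $\beta$, $\chi$ and the sequence.

**Step 1: the bandwidth does not degenerate.** Eventually $\bar\varepsilon|\nabla\chi|\le1$, so Lemma B.1 gives
$$\mathcal C\ge ce_0^{1+2/d}-C+\bar\varepsilon^2\big(ce_q-C(1+\sigma)^qe_0\big). \tag{9}$$
In (R1), Lemma B.1(4) also gives
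$$e_0\ge c\lambda^{-d},\qquad e_q\ge c\lambda^{q-d}. \tag{10}$$
Suppose $\sigma$ stays away from zero along a subsequence, which is possible only in (R1). Using $e_0\le\sigma^{-d}$, we get
$$\mathcal C\ge\sigma^{q-d}\big(c\bar\sigma^{4n+d-q}-C\big)\to\infty .$$
Also $\lambda\to\infty$, which contradicts $\lambda^d\mathcal C\le C\bar\varepsilon^2$. Thus $\sigma\to0$, and (9) gives $\mathcal C\ge ce_0^{1+2/d}-C$.

If $\lambda\to0$ along a subsequence, then (10) gives $\lambda^d\mathcal C\ge c\lambda^{-2}-C\to\infty$. Hence $\lambda\ge c$. It follows that $\mathcal C\le C\bar\varepsilon^2$ and $e_0\le C$.

**Step 2: the positions converge.** By (7) and parts 1 and 3 of Lemma B.4, $Q\ge c\mathcal N^2-C\varepsilon^2$. By (4), (6) and Lemma B.1(1), $\int|v|\,d\rho\le C(\mathcal N+\varepsilon)$. Insert these bounds and Lemma B.1(2) into $\mathcal C\le C\bar\varepsilon^2$. Since $\varepsilon=\lambda^{2n}\bar\varepsilon$, Young's inequality yields
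$$\mathcal N^2/\bar\varepsilon^2+e_q\le C(1+\lambda^{4n}).$$
As $q-d>4n$, (10) shows that $\lambda$ is bounded. Therefore $\mathcal N\le C\varepsilon$ and $e_q\le C$.

The measures $\rho$ are tight by Lemma B.1(4), and $\eta\to0$ in distributions by Lemma B.4(1). Thus $\theta\to1$ and $\rho\to\pi$ weakly. The distance between two draws from $\pi$ has a continuous, strictly increasing distribution function on $[0,\infty)$. So the medians converge, and $\lambda\to1$.

**Step 3: the limiting dissipation.** Apply Lemma B.4(2) with $a=\varepsilon$. It gives a subsequence, a limit $f\in\mathcal Y$, and the bounded quantity
$$\omega^2=\|g/\varepsilon-f\nabla U\|^2+\|\nabla f_2/\varepsilon-\nabla f\|^2 .$$
By that lemma, (7) and an integration by parts,
$$Q/\varepsilon^2\ge\omega^2+\|Df\|^2+\langle Df,Z\rangle-o(1). \tag{11}$$

We have $S_i\rho=\theta S_i\pi+f_i\to\pi$ strongly. Moreover,
$$|S_i(\rho\nabla\chi)-(S_i\rho)\nabla\chi|\le C_\chi\sqrt{t_i}\,G_{2t_i}*\rho .$$
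Since $G_{2t}*\rho=G_t*(G_t*\rho)$, the right side tends to zero in norm by (5). Hence $S_i(\rho\nabla\chi)\to\pi\nabla\chi$ strongly. Pairing this with the weak limits of $g/\varepsilon$ and $\nabla f_2/\varepsilon$ in (6) gives
$$\varepsilon^{-1}\int v\cdot\nabla\chi\,d\rho\to-\langle Df+Z,\pi\nabla\chi\rangle. \tag{12}$$

Both $Df$ and $\pi\nabla\chi$ lie in $\mathcal G$, so $Z$ may be replaced by $Z_0$ in (11) and (12). With $Y=Df+Z_0$,
$$\|Df\|^2+\langle Df,Z_0\rangle-\langle Y,\pi\nabla\chi\rangle=\|Y\|^2-\langle Y,Z_0+\pi\nabla\chi\rangle\ge\tfrac12\|Y\|^2-\tfrac12\beta^2 .$$
Lemma B.1 gives $M\ge-C\|S_1\rho\|^2=-C\|\pi\|^2-o(1)$, with $C$ independent of $\beta$. The term containing $\zeta$ is $o(\bar\varepsilon^2)$. Consequently,
$$\mathcal C/\bar\varepsilon^2\ge\omega^2+\tfrac12\|Y\|^2-C_0\beta-o(1). \tag{13}$$

**Step 4: the velocities.** Given $\kappa>0$, take $\psi\in C_c^\infty$ with $\|(f-\psi)\nabla U\|+\|\nabla(f-\psi)\|\le\kappa$. By (6), uniformly on $\mathbb R^d$,
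$$v/\varepsilon+D\psi+Z=-S_1^*(g/\varepsilon-\psi\nabla U)-S_2^*(\nabla f_2/\varepsilon-\nabla\psi)+o(1).$$
So (4) gives
$$\int|v/\varepsilon+D\psi+Z|\,d\rho\le\|\pi\|(2\omega+\kappa)+o(1).$$
The field $-D\psi-Z$ is bounded and continuous, and $\rho\to\pi$ weakly. This field differs from $u=Y-Df-Z$ by at most $\|\pi\|(\|Y\|+\kappa)$ in $L^1(\pi)$. The velocity in $\Gamma_\rho$ is $\lambda^{d+2n}v/\varepsilon$, and $\lambda\to1$. Since $\kappa$ is arbitrary,
$$\mathcal D\le\|\pi\|(2\omega+\|Y\|)+o(1).$$
Together with (13), this proves (8) with $c_0=1/(6\|\pi\|^2)$. $\square$

*Proof of Theorem 4.1.* Apply Proposition 4.2 with $c_0\delta$ in place of $\delta$. It suffices to prove global existence and $\limsup_T T^{-1}\int_0^TA\,dt\le0$ along integers $T$, because $\mathcal D$ is bounded.

In (R3), $|\phi_\rho|+|\nabla\phi_\rho|\le C_\sigma(1+\int|y|\,d\rho)$. Picard iteration on maps of bounded displacement, as in Lu et al. (2019), gives a unique $C^1$ characteristic flow. Gronwall's inequality bounds its displacement on bounded time intervals, so it is global and all moments stay finite. Changing variables gives
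$$\int_0^TA\,dt=\mathrm{KL}(\rho_0\|\tilde\pi)-\mathrm{KL}(\rho_T\|\tilde\pi)\le\mathrm{KL}(\rho_0\|\tilde\pi)<\infty .$$

In (R1) and (R2), $F$ is locally Lipschitz on its domain $O$, which is $\{\mathrm{med}>0\}$ or $\mathbb R^{Nd}$ respectively. Draw $X_0$ from $\Pi=\tilde\pi^{\otimes N}$, which is equivalent to Lebesgue measure, and let $T_*$ be the lifetime of the solution. The flow is injective and locally bi-Lipschitz, so (3) holds at $X_t$ for almost every $(X_0,t)$ with $t<T_*$. Liouville's formula, which holds for locally Lipschitz fields, gives for $h\ge0$
$$\mathbb E\Big[h(X_t)\,e^{N\int_0^tA(X_s)ds};\ t<T_*\Big]\le\int h\,d\Pi. \tag{14}$$

In (R2), $F$ has linear growth, so $T_*=\infty$. In (R1), take $h=|F|(1+1/\mathrm{med})$, which is at most $C_N(1+|X|^2+\mathrm{med}^{-2})$. For $N\ge7$, the event $\mathrm{med}\le a$ forces some particle to have three others within distance $a$. Its probability is at most $C_Na^{3d}$, so $h$ is integrable.

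Since $A$ is bounded below by (3), inequality (14) shows that $\int_0^{T\wedge T_*}h(X_t)\,dt<\infty$ almost surely. The median is Lipschitz, so $|X_t|$ and $|\log\mathrm{med}(X_t)|$ stay bounded on $[0,T\wedge T_*)$. Hence $T_*=\infty$ almost surely.

Finally, (14) with $h=1$ gives $\mathbb P(N\int_0^TA\,dt>2\log T)\le T^{-2}$. The Borel–Cantelli lemma completes the proof. $\square$

*Proof of Theorem 4.3.* (1) If $d=1$, then $\pi u$ is constant, and $u\in L^2$ forces $u=0$. If $\pi$ is radial about the origin, then $Z$ is an $L^2$ limit of fields $z(|x|)x/|x|$ with $z\in C_c^\infty(0,\infty)$. Each of these equals $\pi\nabla\chi$ for $\chi(x)=-\int_{|x|}^\infty z/\pi$. So $Z\in\mathcal G$.

(2) If $u=0$, then $Z/\pi$ is a local $L^2$ limit of gradients, so its curl vanishes. Since $b\neq0$, this means
$$\nabla\pi\wedge\nabla\Delta^n\pi=0. \tag{15}$$
Let $\pi$ be centred Gaussian with precision $B$, and let $d\ge2$. By (15), the polynomial $\Delta^n\pi/\pi$ is constant on every ellipsoid $x\cdot Bx=R^2$. Letting $R\to\infty$ shows that its leading part $|Bx|^{2n}$ is constant on $x\cdot Bx=1$. Evaluating at eigenvectors shows that $B$ is scalar.

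(3) Suppose $u=0$, and place the mode at the origin. We have $\Delta\pi=W\pi$ with $W=|\nabla U|^2-\Delta U$, and (15) gives $\nabla W\wedge\nabla U=0$. The level sets of $U$ are connected, so $W=H(U)$ for a continuous $H$ that is smooth above $U(0)$.

Approaching the origin along a direction $e$ gives $\nabla W(0)\wedge\nabla^2U(0)e=0$. As $e$ is arbitrary and $d\ge2$, we get $\nabla W(0)=0$. Then (A1) gives $|\nabla W|\le C|x|$, while $|\nabla U|\ge c|x|$. So $H'$ is bounded. Also $H\to\infty$ at infinity. Thus
$$\Delta\pi=\Phi(\pi),\qquad\Phi(s)=sH(-\log s),$$
where $\Phi$ is locally Lipschitz on $(0,\pi(0)]$ and strictly increasing near zero.

We now move planes. Fix a unit vector $e$, and let $x^a$ be the reflection of $x$ in $\{x\cdot e=a\}$. On $\{x\cdot e>a\}$ define $\psi_a(x)=\pi(x^a)-\pi(x)$. This function vanishes on the boundary and at infinity, and
$$\Delta\psi_a=\Phi(\pi(x^a))-\Phi(\pi(x)).$$
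At a negative minimum the left side is nonnegative, whereas the right side is negative if $\pi(x)$ is small. So all negative minima lie in a fixed ball, and $\psi_a\ge0$ for large $a$.

Let $a_0$ be the least number such that $\psi_a\ge0$ for all $a\ge a_0$. It is finite because $\psi_a(0)<0$ for $a<0$. Negative minima of $\psi_{a_k}$, for suitable $a_k\uparrow a_0$, accumulate at a point of the closed half-space where $\psi_{a_0}$ and its gradient vanish. The nonnegative function $\psi_{a_0}$ solves $\Delta\psi=c(x)\psi$ with $c(x)$ locally bounded. The strong maximum principle and Hopf's lemma force $\psi_{a_0}\equiv0$.

The mode is unique, so $a_0=0$. As $e$ was arbitrary, $\pi$ and $p$ are radial. The converse is part 1. $\square$

*Proof of Theorem 4.4.* (1) Testing against $(x,y)\mapsto\min(1,|y|)$ gives
$$\int|\phi_\rho|\,d\rho\ge\bar\sigma^{d+2n}(a_*-\mathcal D). \tag{16}$$
Apply Theorem 4.1 with $\delta\le a_*^2/4$, and use the Cauchy–Schwarz inequality.

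(2) A limit in $O$ would be a zero of $F$, so the speeds would tend to zero, contradicting part 1. A limit outside $O$ has an atom of mass at least $1/2$. Since $\pi$ has a bounded density, all such measures are at $d_{BL}$-distance at least some $c_1>0$ from $\pi$. This contradicts Theorem 4.1 with $\delta<c_1^2$.

(3) As in the avoidance of saddle points (Lee et al., 2019), we show that the orbits trapped near equilibria form a null set, and then pull this set back.

By Lemma B.5, the zero set $E$ of $F$ is compact and contains the limit of every convergent orbit. On $E$ we have $\mathcal D\ge a_*$, by (16). Apply (3) with $\delta<c_0a_*^2$. By continuity of $F$ and $\mathcal D$, there is a neighbourhood $E'$ of $E$, relatively compact in $O$, on which $\operatorname{div}F\ge c_N>0$ almost everywhere.

For small $\gamma$, the map $\Psi=\mathrm{id}+\gamma F$ is injective on $E'$, with Jacobian determinant at least $1+c_N\gamma/2$ almost everywhere there. The set of points whose whole orbit stays in $E'$ has finite measure and is mapped into itself. By the area formula it is null.

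Wherever $F$ is differentiable, $\det(I+\gamma\nabla F(X))$ vanishes for at most $Nd$ values of $\gamma$. So only countably many $\gamma$ make it vanish on a set of positive measure. For every other $\gamma$, the area formula shows that preimages of null sets under $\Psi$ are null. Almost every orbit therefore stays in $O$ and leaves $E'$ infinitely often, so it does not converge. $\square$

## B AUXILIARY RESULTS

By (B1), each $K_i$ is positive and $C^2$ with bounded derivatives. Both $K_i$ and $|z||\nabla K_i|$ decay faster than any power, and $|z||\nabla^2K_i|$ is bounded. Also $z\cdot\nabla K_i(z)<0$ for $z\ne0$.

**Lemma B.1.** *For every $\sigma>0$:*

1. *$e_0\le\sigma^{-d}$ and $ce_0\le\|S_i\rho\|^2\le Ce_0$.*
2. *$M\ge ce_q-C(1+\sigma)^qe_0$.*
3. *$Q-\int|v|\,d\rho\ge ce_0^{1+2/d}-C$.*
4. *For $R\ge2\sqrt d\,\sigma$, we have $\rho\{|x|\ge R/2\}^2\le Ce_qR^{d-q}$. If in addition $\rho=\rho_X$, $N\ge3$ and $R=\mathrm{med}(X)$, then $e_0\ge cR^{-d}$ and $e_q\ge cR^{q-d}$.*

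*Proof.* Double integrals are against $\rho\otimes\rho$. If $H\ge0$ is bounded and decays faster than any power, then for $0\le j\le q$,
$$\iint|x|^j\sigma^{-d}H\Big(\frac{x-y}\sigma\Big)\le C\sigma^{-d}\sum_I(|x_I|+\sigma)^j\rho(I)^2. \tag{17}$$
To see this, sum over pairs of cubes using $2\rho(I)\rho(J)\le\rho(I)^2+\rho(J)^2$ and $|x_I|+\sigma\le(|x_J|+\sigma)(1+|x_I-x_J|/\sigma)$. In the other direction, $K_i^\sigma(x-y)\ge c\sigma^{-d}$ when $x$ and $y$ share a cube. As $\|S_i\rho\|^2=\iint K_i^\sigma(x-y)$, part 1 follows.

For part 2, symmetrise the repulsive term and use (A1):
$$M\ge\iint\big(c|x|^q-C|x|^{q-2}-C|x|^{q-1}|x-y|\big)K_1^\sigma(x-y)-C\iint|x|^{q-2}|x-y||\nabla K_2^\sigma(x-y)| .$$
The positive term is at least $ce_q-C\sigma^qe_0$. Bound the other terms by (17), and apply Young's inequality in each cube.

For part 3, symmetrisation gives
$$Q=\|S_1(\rho\nabla U)\|^2+\|\nabla S_2\rho\|^2+\frac12\iint(\nabla U(x)-\nabla U(y))\cdot\nabla(K_1^\sigma+K_2^\sigma)(x-y).$$
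The last term is at least $-Ce_0$, by (17). By (4) and part 1, $\int|v|\,d\rho$ is at most half the sum of the two squares, plus $Ce_0$.

Nash's inequality states that $\|f\|_{L^2}^{2+4/d}\le C\|\nabla f\|_{L^2}^2\|f\|_{L^1}^{4/d}$. Applying it to $G_{t_2}*\rho$ and using Jensen's inequality gives $\|\nabla S_2\rho\|^2\ge ce_0^{1+2/d}$. Young's inequality absorbs the term $Ce_0$.

For part 4, the Cauchy–Schwarz inequality gives
$$\rho\{|x|\ge R/2\}^2\le e_q\sum_{|x_I|\ge R/4}\sigma^d|x_I|^{-q}\le Ce_qR^{d-q}.$$
If $R$ is the median, each of the events $\{|x-y|\ge R\}$ and $\{|x-y|\le R\}$ has $\rho\otimes\rho$ measure at least $1/3$. The first gives $\rho\{|x|\ge R/2\}\ge1/6$. The second has measure at most $C(R/\sigma)^d\sum_I\rho(I)^2=CR^de_0$. $\square$

**Lemma B.2.** *In (R1) and (R2) there are numbers $\zeta_N\to0$ such that, for large $N$ and almost every $X$,*
$$\Big|\frac{\operatorname{div}F}{N\sigma^d}-\int\operatorname{div}v\,d\rho_X\Big|\le\zeta_N\bar\varepsilon^2\big(1+e_0^{1+2/d}+e_q\big).$$

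*Proof.* With $z_{ij}=(x_i-x_j)/\sigma$,
$$F_i=-\frac1N\sum_j\big[K_1(z_{ij})\nabla U(x_j)+\sigma^{-1}\nabla K_2(z_{ij})\big].$$
At fixed $\sigma$, separating the term $j=i$ gives
$$\operatorname{div}_{x_i}F_i=\sigma^d\operatorname{div}v(x_i)+N^{-1}\big[\sigma^{-2}\Delta K_2(0)-K_1(0)\Delta U(x_i)\big].$$

In (R1), $\operatorname{div}F$ has the further term $\sum_i\partial_\sigma F_i\cdot\nabla_{x_i}\sigma$. Moving each particle by at most $a$ changes the median by at most $2a$, so $\sum_i|\nabla_{x_i}\sigma|\le2$ almost everywhere. Put $H(z)=|z||\nabla K_1(z)|$. The Cauchy–Schwarz inequality over cubes gives
$$|\partial_\sigma F_i|\le\frac C{\sigma^2}+\frac C\sigma\int H\Big(\frac{x_i-y}\sigma\Big)(1+|y|)\,d\rho_X(y)\le\frac C{\sigma^2}+\frac C\sigma\big(1+\sigma+(\sigma^de_q)^{1/2}\big),$$
which is at most $C(1+\sigma^{-2}+\sigma^de_q)$.

In both regimes, the error in the statement is thus at most $CN^{-1}(1+\sigma^{-d-2}+e_q)$. In (R2), conclude from $N\sigma^{d+2+4n}\to\infty$. In (R1), Lemma B.1(4) gives $\sigma^{-d-2}\le C(\log N)^{1+d/2}e_0^{1+2/d}$, and $\bar\varepsilon^{-2}$ is a multiple of $(\log N)^{2n}$. $\square$

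**Lemma B.3.** *Let $t>0$ be deterministic and $f=G_t*\eta$. Then*
$$G_t*(\eta\nabla U)=f\nabla U+t\nabla^2U\,\nabla f+R_t,$$
*and for every $m\ge1$,*
$$\|R_t\|\le C_mt^{3/4}\|f\|+C_mt^m,\qquad\|\nabla f\|\le t^{-5/8}\|f\|+C_mt^m .$$

*Proof.* For $t\ge1$, the Lipschitz bound on $\nabla U$ gives $\|R_t\|\le C\sqrt t$, and $\|\nabla f\|\le C$. So let $t<1$.

Expand $\nabla U(y)$ about $x$ inside the convolution. The terms of orders zero and one are those displayed, because $-zG_t(z)=t\nabla G_t(z)$. The Taylor remainder of order $J$ is bounded by $C_J(|z|^JG_t)*|\eta|$, whose norm is at most $C_Jt^{J/2-d/4}$. Take $J\ge2m+d/2$.

Each remaining term is a bounded function times $(z^\alpha G_t)*\eta$, with $2\le|\alpha|<J$. The Fourier transform of $z^\alpha G_t$ is $t^{|\alpha|/2}P_\alpha(\sqrt t\xi)e^{-t|\xi|^2/2}$, for a polynomial $P_\alpha$ of degree $|\alpha|$. On $|\xi|\le t^{-5/8}$ its modulus is at most $C_mt^{3|\alpha|/8}\hat G_t\le C_mt^{3/4}\hat G_t$. On the complement, $|\hat\eta|\le C$ and the Gaussian tail contributes $O(t^m)$. The same frequency split bounds $\nabla f$. $\square$

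**Lemma B.4.** *Let $\sigma\le1$.*

1. *Uniformly for $\psi$ in a bounded subset of Schwartz space, $|\int\psi\,d\eta|\le C\mathcal N+O(\sigma^\infty)$.*
2. *Take a sequence of measures with $\sigma\to0$, and numbers $a\ge\varepsilon$ with $\mathcal N/a$ bounded. Along a subsequence there is $f\in\mathcal Y$ with $\langle f,\pi\rangle=0$ such that*
$$f_i/a\to f,\qquad g/a\rightharpoonup f\nabla U,\qquad\nabla f_2/a\rightharpoonup\nabla f .$$
*If $\psi_\sigma\to\psi$ in Schwartz space, then $a^{-1}\int\psi_\sigma\,d\eta\to\langle f,\psi\rangle$. Moreover,*
$$\frac{Q_0}{a^2}\ge\|Df\|^2+\Big\|\frac ga-f\nabla U\Big\|^2+\Big\|\frac{\nabla f_2}a-\nabla f\Big\|^2+c\Big\|\frac{\sqrt{t_1}\nabla f_1}a\Big\|^2-o(1). \tag{18}$$
3. *For small $\sigma$, $Q_0\ge c\mathcal N^2-C\varepsilon^2$.*

*Proof.* **Commutators.** Apply Lemma B.3 at $t=t_i$, with one fixed $m$ large in terms of $n$ and $d$. Integrate $f_i\nabla U\cdot\nabla f_i$ by parts. Then average, using (5) and the bound $\|G_t*\eta\|\le Ct^{-d/4}$. Since $3/4-5/8>0$, we obtain, uniformly in $\rho$ as $\sigma\to0$,
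$$\langle S_i(\eta\nabla U),\nabla f_i\rangle=-\tfrac12\langle f_i\Delta U,f_i\rangle+\langle t_i\nabla^2U\nabla f_i,\nabla f_i\rangle+o(\mathcal N^2+\varepsilon^2),$$
$$\|g-f_1\nabla U\|=o(\mathcal N+\varepsilon). \tag{19}$$
By (5), $\|\sqrt{t_2}\nabla f_2\|^2=o(\mathcal N^2+\varepsilon^2)$. In the first case of (B2) we have $\|\nabla f_1\|\le C\|\nabla f_2\|$, so the same holds for $\|\sqrt{t_1}\nabla f_1\|^2$. In the second case, the Hessian term for $i=1$ is at least $c\|\sqrt{t_1}\nabla f_1\|^2$. In both cases,
$$Q_0\ge\|g\|^2+\|\nabla f_2\|^2+c\|\sqrt{t_1}\nabla f_1\|^2-\frac12\sum_i\langle f_i\Delta U,f_i\rangle-o(\mathcal N^2+\varepsilon^2). \tag{20}$$

**Comparing the two smoothings.** Let $f^\circ$ be the deterministic function with Fourier transform $\hat\eta\,1_{\{|\xi|\le1/\sigma\}}$. Since $\hat K_2\ge c$ on the unit ball, $\|f^\circ\|_{H^1}\le C\mathcal N$. For Schwartz $\psi$,
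$$\int\psi\,d\eta=\langle f^\circ,\psi\rangle+O(\sigma^\infty), \tag{21}$$
uniformly on bounded sets. This proves part 1. We claim that
$$\|f_i-f^\circ\|=o(\mathcal N),\qquad i=1,2. \tag{22}$$

Write $z=\sigma\xi$. By Plancherel's theorem, the quantities $\|\nabla f_2\|^2$, $\|\sqrt{t_1}\nabla f_1\|^2$ and $\|f_i-f^\circ\|^2$ are integrals of $|\hat\eta|^2$ against, respectively,
$$\sigma^{-2}|z|^2\hat K_2(z),\qquad\tfrac12|z||\nabla\hat K_1(z)|,\qquad\mathbb E\big|e^{-s_i|z|^2/4}-1_{\{|z|\le1\}}\big|^2 .$$
The last multiplier is at most $C|z|^2\hat K_2(z)$ for $|z|\le1$, and equals $\hat K_i(z)$ for $|z|>1$. For each $\kappa>0$,
$$\hat K_i(z)\le\kappa|z||\nabla\hat K_1(z)|+C_\kappa|z|^2\hat K_2(z)\qquad(|z|>1).$$
This is immediate if $i=2$ or $\hat K_1\le C\hat K_2$. If $K_1$ is an RBF kernel, then $|z||\nabla\hat K_1|=s_1|z|^2\hat K_1$ handles large $z$, and positivity of $\hat K_2$ handles bounded $z$. Thus $\|f_i-f^\circ\|^2\le(2\kappa+C_\kappa\sigma^2)\mathcal N^2$, which proves (22).

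**Compactness.** In the setting of part 2, $f^\circ/a$ is bounded in $H^1$. By (19) and $|\nabla U|\ge c|x|-C$, the functions $|x|f_1/a$ are bounded in norm. Rellich's theorem and (22) give a subsequence along which $f^\circ/a$, $f_1/a$ and $f_2/a$ converge strongly to the same $f\in\mathcal Y$.

The sequences $g/a$ and $\nabla f_2/a$ are bounded. Testing against compactly supported functions, with (19), identifies their weak limits. Equation (21) gives the limits of the pairings, and in particular $\langle f,\pi\rangle=0$.

Now divide (20) by $a^2$ and expand its first two squares about their weak limits. The identity
$$\|Df\|^2=\|f\nabla U\|^2+\|\nabla f\|^2-\langle f\Delta U,f\rangle$$
then gives (18).

**Coercivity.** If $\mathcal N\le\varepsilon$, part 3 follows from (20). For $\mathcal N\ge\varepsilon$, we show that $Q_0\ge c\mathcal N^2$ when $\sigma$ is small. Otherwise there is a sequence with $\sigma\to0$, $\mathcal N\ge\varepsilon$ and $\limsup Q_0/\mathcal N^2\le0$. Apply part 2 with $a=\mathcal N$. By (18), $Df=0$ and the other three squares tend to zero. So $f$ is a multiple of $\pi$, and orthogonality gives $f=0$. All five terms of $\mathcal N^2/a^2=1$ then tend to zero, a contradiction. $\square$

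**Lemma B.5.** *Fix a large $N$ in (R1) or (R2). The set $E=\{X\in O:F(X)=0\}$ is compact. If $X^k\in O$ converges in $\mathbb R^{Nd}$ and $F(X^k)\to0$, then its limit lies in $E$.*

*Proof.* For the second claim, we need only exclude $\sigma\to0$ in (R1). Suppose it occurs. Along a subsequence, a fixed pair $i,j$ has distance in $[\mathrm{med},2\,\mathrm{med}]$. Along a further subsequence, $(x_l-x_i)/\sigma$ converges to some $y_l$ for $l$ in a set $L\supset\{i,j\}$, and tends to infinity for $l\notin L$. Note that $y_i\ne y_j$.

Passing to the limit in $\sigma F_l\to0$ gives $\sum_{l'\in L}\nabla K_2(y_l-y_{l'})=0$ for each $l\in L$. Multiplying by $y_l$ and summing gives
$$\sum_{l,l'\in L}(y_l-y_{l'})\cdot\nabla K_2(y_l-y_{l'})=0 .$$
This is impossible, because every term is nonpositive and the term $(i,j)$ is negative. The second claim follows, and it shows that $E$ is closed.

On $E$ we have $M=0$, so Lemma B.1 gives $e_q\le C(1+\sigma)^q\sigma^{-d}$. In (R1) we also have $e_q\ge c(\sigma\sqrt{\log N})^{q-d}$, which forces $\sigma\le1$ for large $N$. The same bound on $\sigma$ holds eventually in (R2). An occupied cube has mass at least $1/N$, so its centre satisfies $|x_I|^q\le CN^2$. Hence $E$ is bounded. $\square$
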